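# Two Principles Leave Exactly Two Rules for Integrating Consistent Discrete Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets that measure different sets of variables usually leave the joint distribution under-determined. One response is to select the distribution with maximum entropy. Another is to keep every distribution that fits. We prove that, given two principles, there is no third response. Consider any rule that assigns, to every consistent collection of distributions on finite-valued variables, a non-empty closed set of joint distributions that fit it. Suppose that (i) deleting a variable measured by only one dataset does not affect the conclusions about the other variables, and (ii) a further dataset that agrees with some of the selected distributions has just the effect of eliminating the rest. Then the rule either always selects the maximum entropy distribution alone, or always selects every fitting distribution. We assume no invariance under relabelling, no independence principle, no continuity in the data and no objective function. Two further results concern single-valued rules. On possibly inconsistent tables of strictly positive counts, five principles force maximum likelihood, with ties broken by maximum entropy. If arbitrary distributions of real-valued variables are admitted, no single-valued rule satisfies (i) and (ii).

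## 1. Introduction

Suppose that one study records sex and treatment outcome, a second records outcome and age, and a third records sex and age. Even if each study reveals its marginal distribution exactly, many joint distributions will normally fit all three. What should one believe?

Landes and Williamson (2022) recommend the fitting probability function $P^\dagger$ that has maximum entropy, and they study how to represent it by a Bayesian net. They offer this as a foundation for statistical matching, on the ground that it delivers conditional independences without assuming them. The main rival approach declines to choose, and reports the whole set of fitting functions (D'Orazio et al., 2006; Vantaggi, 2008). There seem to be many other options: one could maximise another entropy, take some centre of the set, or report a neighbourhood of $P^\dagger$.

The classical axiomatic arguments for maximum entropy do not settle the matter. They concern rules that accept arbitrary linear constraints, whereas a method for integrating datasets need only accept marginal distributions. They also assume a single answer, indifference between labels and some form of independence, which are the very points in dispute.

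This paper shows that two principles eliminate all the other options. The first, *Appendix*, says that a column occurring in just one dataset may be deleted without affecting beliefs about the remaining variables. The second, *Confirmation*, says that a dataset which comes out as anticipated should not reopen possibilities already rejected, nor close off any that agree with it. Both principles are satisfied by the approach that keeps every fitting function, so neither of them alone, nor both together, commits one to any independence. Nevertheless, a rule that satisfies them and excludes even one fitting function, for even one collection of datasets, must be the maximum entropy rule everywhere.

Section 2 describes related work and Section 3 states the main theorem. Section 4 develops the tools and Section 5 completes the proof. Sections 6 and 7 turn to inconsistent datasets and continuous variables, two extensions that Landes and Williamson (2022, §9) leave open.

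The contributions are: (a) a classification of the closed-valued rules for consistent discrete datasets that satisfy the two principles; (b) as a consequence, a characterisation of maximum entropy with no symmetry or independence axiom; (c) a characterisation, by five principles, of a single-valued rule for strictly positive tables that may conflict; and (d) an impossibility theorem for single-valued rules on unrestricted real-valued data.

## 2. Related Work

Three lines of work are relevant.

First, there are characterisations of maximum entropy. Shore and Johnson (1980) assume that inference optimises a functional, and impose invariance, subset independence and system independence. Uffink (1995) and Jizba and Korbel (2019) show that these axioms admit a family of entropies unless disjoint systems are explicitly required to be probabilistically independent. Csiszár (1991) uses regularity and locality together with a product or composition axiom. Trésor et al. (2026) appeal to invariance under reformulations of the problem, and Abraham and Avraham-Re'em (2026) obtain a maximum entropy coupling from a consistency axiom in an allocation problem.

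The closest precursor is the theorem of Paris and Vencovská (1990), also presented by Paris (1994, Chapter 7), whose principles include Renaming, Relativisation, Independence and Continuity. We use none of these four. Our Confirmation is their Obstinacy, restricted to datasets and stated for sets in the manner of Arrow's (1959) choice axiom. Our Appendix is a relative of their Irrelevant Information. It is narrower in that only a column is added, and wider in that this column may be associated with old variables. Thus our principles are not a subset of theirs.

Second, there is statistical matching, where conditional independence and the analysis of all fitting distributions are the two standard approaches (D'Orazio et al., 2006). The notion of an appendix is taken from Landes and Williamson (2022, Definition 12), who use it to save computation. Here it does the justificatory work. None of their results is needed below. Likelihood methods for incomplete or conflicting tables are well established (Little and Rubin, 2014; Vomlel, 2004), so the novelty of Section 6 lies in the uniqueness theorem. Its Agreement principle adapts the consistency axiom of Young (1975).

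Third, the proofs borrow ideas from information theory and cryptography. Splitting outcomes into equally likely parts goes back to Shannon (1948). Lemma 16 is a variant of the idea that an auxiliary system, whose marginal is preserved, permits entropy-increasing transitions (Müller and Pastena, 2016; Wilming, 2021). Lemma 13 uses one-time pads and one-time truth tables (see Ishai et al., 2013). Proposition 19 uses data compression as in the concentration of purity (Horodecki et al., 2003). The forms that we need are proved in full.

## 3. The Two Principles

### 3.1 Notation and Motivation

**Definition 1** (Variables and Datasets). Until Section 7, each variable has finitely many values, and at least two. There are infinitely many variables of each arity. A *state* of a finite set $V$ of variables is an assignment of values to them, and $\#V$ is the number of states. We write $P_S$ for the marginal of $P$ on $S$, $\otimes$ for the independent product, and $\sigma P$ for the image of $P$ under a map $\sigma$.

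A *dataset* is a probability function $D$, with arbitrary real probabilities, on a finite set $V(D)$ of variables. A dataset on no variables is discarded. A *collection* $C$ is a finite multiset of datasets, $V(C)$ is the set of variables that they measure, and $+$ denotes the union of multisets.

A probability function $P$ *fits* $D$ if $P_{V(D)}=D$, and it fits $C$ if it fits each member. The set of functions on $V(C)$ that fit $C$ is $\mathbb E(C)$. If this set is non-empty, $C$ is *consistent*, and $P^\dagger_C$ is the unique member of $\mathbb E(C)$ that maximises $H(P)=-\sum_vP(v)\log P(v)$.

**Definition 2** (Rule). A *rule* $N$ assigns to every consistent collection $C$ a non-empty closed set $N(C)\subseteq\mathbb E(C)$. It is *single-valued* if every $N(C)$ has one member.

We do not assume that $N(C)$ is convex. A rule may depend on the names of the variables and their values, and it may depend discontinuously on the data.

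**Definition 3** (The Principles).

*Appendix.* Suppose that the variable $A$ is measured by exactly one dataset in $C$. Let $C-A$ result from marginalising $A$ out of that dataset. Then
$$N(C-A)=\{P_{V(C)\setminus\{A\}}:P\in N(C)\}.$$

*Confirmation.* Suppose that $V(D)\subseteq V(C)$ and that some member of $N(C)$ fits $D$. Then
$$N(C+D)=\{P\in N(C):P\text{ fits }D\}.$$

**Motivation & Example.** Return to the three studies, and suppose that the first also recorded blood group. Appendix says that beliefs about sex, outcome and age should be the same whether or not that column is kept. It says nothing about how blood group is related to age. For a single-valued rule, Confirmation says that a fourth study which finds exactly the predicted distribution should leave beliefs unchanged.

### 3.2 The Main Result

**Theorem 4** (Dichotomy). *Exactly two rules satisfy Appendix and Confirmation: the maximum entropy rule $N(C)=\{P^\dagger_C\}$ and the vacuous rule $N(C)=\mathbb E(C)$.*

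**Corollary 5.** *The maximum entropy rule is the only single-valued rule that satisfies Appendix and Confirmation.*

A rule that selects the best fitting functions according to a fixed ranking automatically satisfies Confirmation. This gives the following.

**Corollary 6.** *For each finite set of variables, fix any total preorder on its probability functions. Suppose that the best members of each non-empty $\mathbb E(C)$ form a non-empty closed set. If selecting them satisfies Appendix, then this selection is the maximum entropy rule or the vacuous rule.*

So the computational shortcut of setting appendices aside is, among methods that optimise a fixed objective and yield a unique answer, available to maximum entropy alone.

One half of Theorem 4 is easy.

**Proposition 7.** *Both rules satisfy both principles.*

**Proof:** Confirmation is immediate. For Appendix, let $A$ be measured only by $D$, and put $S=V(D)\setminus\{A\}$. Every $P\in\mathbb E(C)$ has a marginal $P^-\in\mathbb E(C-A)$, and
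$$H(P)\le H(P^-)+H_D(A\mid S).\tag{1}$$
Conversely, every $P^-\in\mathbb E(C-A)$ extends to a member of $\mathbb E(C)$ by drawing $A$ from $D(\cdot\mid S)$. This extension gives equality in (1). Both claims follow. ■

### 3.3 Overview of the Proof

For the other half, we suppose that $N$ selects some function other than $P^\dagger_C$ for some $C$, and deduce that $N$ is vacuous.

A function that does not maximise entropy can be improved by swapping states, once an auxiliary variable is present (Section 5.1). We should like to recode the states so that this swap concerns only the correlation between two fair coins. The obstacle is that we have no invariance principle. Nor can we define the new variables by means of a dataset containing all the old ones, since that dataset would fix the answer.

We overcome this by secret sharing. Many small datasets can jointly enforce the recoding, while none of them discloses anything about the matter in question (Section 4.3). It follows that $N$ tolerates some correlation between two separately measured coins. This correlation can be amplified until it is perfect (Section 5.2), and perfect correlations generate every distribution (Section 5.3).

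## 4. Blind Extensions

In Sections 4 and 5.1–5.3, $N$ is a rule that satisfies both principles.

### 4.1 Revealed Preference

Repeated use of Confirmation shows that, if $V(C')\subseteq V(C)$ and some member of $N(C)$ fits $C'$, then
$$N(C+C')=\{P\in N(C):P\text{ fits }C'\}.\tag{2}$$

**Definition 8** (Preference). Let $Q$ and $P$ be probability functions on the same variables. Write $Q\succeq P$ if there is a collection $C$ with $Q\in N(C)$ and $P\in\mathbb E(C)$. Write $Q\succ P$ if there is such a collection with $P\notin N(C)$.

**Lemma 9.** *$Q\succ P$ and $P\succeq Q$ cannot both hold.*

**Proof:** Let $C$ and $C'$ be the respective witnesses. Since $Q\in N(C)$ fits $C'$, (2) gives $N(C+C')\subseteq N(C)$. Since $P\in N(C')$ fits $C$, (2) gives $P\in N(C+C')$. Hence $P\in N(C)$, a contradiction. ■

### 4.2 Adding Variables

Let $S\subseteq V$, possibly empty, and let $B$ be a finite set of variables outside $V$. A *kernel* $\kappa$ from $S$ to $B$ specifies a probability function $\kappa(\cdot\mid s)$ on $B$ for each state $s$ of $S$. For $Q$ on $V$, put $(Q\kappa)(v,b)=Q(v)\kappa(b\mid v_S)$.

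The next lemma shows that the conditionally independent extension is always among those selected.

**Lemma 10.** *If $Q\in N(C)$ and $\kappa$ is a kernel from $S\subseteq V(C)$ to new variables $B$, then $Q\kappa\in N(C+Q_S\kappa)$.*

**Proof:** Write $V=V(C)$. By Confirmation, $Q\in N(C+Q_S)$. Let $U$ be a further new variable with $m$ values, and let $u_m$ be its uniform distribution. By Appendix, some $Q_m\in N(C+Q_S\otimes u_m)$ has marginal $Q$ on $V$. Note that $Q_m(v,u)\le1/m$.

Choose a function $f$ at random, drawing the values $f(s,u)$ independently from $\kappa(\cdot\mid s)$. For fixed $v$ and $b$, the random number
$$\sum_uQ_m(v,u)\,\mathbf 1[f(v_S,u)=b]$$
has mean $(Q\kappa)(v,b)$ and variance at most $\sum_uQ_m(v,u)^2\le Q(v)/m$. Hence there is a choice $f_m$ for which the distribution $L_m$ of $(V,f_m(S,U))$ under $Q_m$ has squared Euclidean distance at most $\#B/m$ from $Q\kappa$. In particular, $L_m\to Q\kappa$.

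For each $s$, couple $f_m(s,U)$ with a sample from $\kappa(\cdot\mid s)$ so that they differ as rarely as possible. This gives a dataset $D_m$ on $S\cup\{U\}\cup B$ with marginals $Q_S\otimes u_m$ and $Q_S\kappa$. Under $D_m$, the probability $\delta_m$ that $B\ne f_m(S,U)$ equals the total variation distance between $(L_m)_{S\cup B}$ and $Q_S\kappa$. So $\delta_m\to0$.

By Appendix, applied to the variables in $B$, $Q_m$ extends to a member of $N(C+D_m)$. This member fits $D_m$, so its marginal on $V\cup B$ is within $\delta_m$ of $L_m$ in total variation. By Appendix, applied to $U$, that marginal belongs to $N(C+Q_S\kappa)$. As this set is closed, it contains $Q\kappa$. ■

**Definition 11** (Blind Extension). A *blind step* replaces a pair $(Q,P)$ by $(Q\kappa,P\kappa)$, where $\kappa$ is a kernel to new variables from a set $S$ on which $Q_S=P_S$. A *blind extension* is the result of finitely many blind steps.

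**Lemma 12.** *Let $(Q',P')$ be a blind extension of $(Q,P)$. Then $Q\succeq P$ implies $Q'\succeq P'$, and $Q\succ P$ implies $Q'\succ P'$.*

**Proof:** It suffices to treat one step. Let $C$ be the witness, and put $C'=C+Q_S\kappa$. Then $Q\kappa\in N(C')$ by Lemma 10, and $P\kappa$ fits $C'$ because $P_S=Q_S$. If $P\kappa\in N(C')$, then Appendix and Confirmation give $P\in N(C+Q_S)\subseteq N(C)$. ■

### 4.3 Recoding Without Disclosure

The following lemma does not mention $N$. It takes the place of an invariance axiom.

**Lemma 13** (Recoding). *Let $X$ and $Y$ be disjoint, non-empty, finite sets of variables, and let $\sigma$ be a bijection from the states of $X$ to those of $Y$. Suppose that $Q$ and $P$ on $X$ have the same one-variable marginals, and that $\sigma Q$ and $\sigma P$ do too. Then $(Q,P)$ and $(\sigma Q,\sigma P)$ have a common blind extension.*

**Proof:** Identify the values of each variable with a cyclic group. The state spaces of $X$ and $Y$ then become product groups $\Omega$ and $\Omega'$.

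Draw $x$ from $Q$ or from $P$, and put $y=\sigma(x)$. Independently of $x$ and of one another, draw uniformly

- an element $R\in\Omega$;
- an element $R'\in\Omega'$;
- a bijection $T:\Omega\to\{1,\dots,|\Omega|\}$.

Define
$$M=x+R,\qquad M'=y+R',\qquad Z=T(x),$$
and define bijections $F$ and $F'$ by
$$F(m)=T(m-R),\qquad F'(m')=T(\sigma^{-1}(m'-R')).$$
Thus $Z=F(M)=F'(M')$.

Regard each of $R,R',F,F',Z$, and each coordinate of $M$ and $M'$, as a new variable. Let $\hat Q$ and $\hat P$ be the resulting distributions of these variables together with $X$ and $Y$. They can be built as follows.

> **Input:** $(Q,P)$.
> 1) Add $R,R',F,F'$, using $S=\emptyset$.
> 2) For each $j$, add $M_j=X_j+R_j$, using $S=\{X_j,R\}$.
> 3) Add $Z=F(M)$, using $S=\{F\}\cup M$.
> 4) Add $M'=(F')^{-1}(Z)$, using $S=\{F',Z\}$.
> 5) For each $j$, add $Y_j=M'_j-R'_j$, using $S=\{M'_j,R'\}$.
>
> **Output:** $(\hat Q,\hat P)$.

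We check that each step is blind.

- In Step 1, the new variables are functions of $(R,R',T)$, and so are independent of $x$.
- In Step 2, the distribution of $S$ depends only on the marginal of $X_j$.
- In Step 3, $F$ is uniform given $(x,R)$, and $M$ is uniform given $x$. So $(F,M)$ is uniform whatever the value of $x$.
- In Step 4, the same argument shows that $(F',M')$, and hence $(F',Z)$, is uniform.
- In Step 5, the distribution of $S$ depends only on the marginal of $Y_j$.

Finally, $T\circ\sigma^{-1}$ is a uniform bijection on $\Omega'$, independent of $(y,R,R')$. The construction is therefore symmetric in $X$ and $Y$. Exchanging their roles in the five steps builds the same $(\hat Q,\hat P)$ from $(\sigma Q,\sigma P)$. ■

**Definition 14** (Free). Let $C_Q$ be the collection of the one-variable marginals of $Q$. Call $Q$ *free* if $Q\in N(C_Q)$.

By Appendix, marginals of free functions are free. By Lemma 10, starting from the empty collection, every product of one-variable distributions is free.

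**Corollary 15.** *In the situation of Lemma 13, suppose that $Q\succeq P$ and that $\sigma P$ is a product of one-variable distributions. Then $\sigma Q$ is free.*

**Proof:** We have $C_{\sigma Q}=C_{\sigma P}$ and $\sigma P\in N(C_{\sigma P})$. If $\sigma Q$ were not free, we would have $\sigma P\succ\sigma Q$. Lemmas 12 and 13 would then give both $\hat P\succ\hat Q$ and $\hat Q\succeq\hat P$, contrary to Lemma 9. ■

## 5. Proof of the Dichotomy

### 5.1 From One Departure to Two Correlated Coins

**Lemma 16** (Swap). *Let $Q\in\mathbb E(C)$ and $Q\ne P^\dagger_C$. There are a distribution $\alpha$ of a new variable $I$, and an involution $\tau$ of the states of $V(C)\cup\{I\}$, such that $\tau(Q\otimes\alpha)$ fits $C+\alpha$ and differs from $Q\otimes\alpha$.*

**Proof:** Put $w=P^\dagger_C-Q$. Consider the vectors, indexed by states, that vanish wherever $w$ does and have zero marginal on $V(D)$ for each $D\in C$. They form a subspace which contains $w$ and is defined by rational equations. So rational points are dense in it.

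We claim that this subspace contains an integer vector $d$, with the same signs as $w$, such that
$$\sum_{v:\,d(v)\ne0}d(v)\log Q(v)<0,\tag{3}$$
where the sum may be $-\infty$. Note that $Q(v)>0$ wherever $w(v)<0$. If $Q(v)=0$ for some $v$ with $w(v)>0$, then any rational point close to $w$ satisfies (3). Otherwise Gibbs' inequality gives
$$\sum_{v:\,w(v)\neq0} w(v)\log Q(v)\le H(Q)-H(P^\dagger_C)<0,$$
and again any rational point close to $w$ will do. Clearing denominators proves the claim.

The entries of $d$ sum to zero. Writing $e_v$ for a unit vector, we can therefore express $d$ as
$$d=\sum_{a\in\mathbb Z_m}(e_{x_a}-e_{y_a}),$$
where $d(x_a)>0>d(y_a)$ and repetitions are allowed. Doubling $d$ if necessary, we may take $m\ge2$. Put $r_a=Q(x_a)/Q(y_a)$. By (3), $\prod_ar_a<1$. Hence the series
$$\alpha_a=\varepsilon\sum_{k\ge0}\frac{r_ar_{a+1}\cdots r_{a+k-1}}{Q(y_{a+k})}\qquad(a\in\mathbb Z_m)$$
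converge. Choose $\varepsilon>0$ so that the $\alpha_a$ sum to 1. They satisfy
$$Q(y_a)\alpha_a-Q(x_a)\alpha_{a+1}=\varepsilon.\tag{4}$$

Let $I$ take values in $\mathbb Z_m$. The $2m$ states $(y_a,a)$ and $(x_a,a+1)$ are distinct. Let $\tau$ exchange $(y_a,a)$ with $(x_a,a+1)$ for each $a$, and fix all other states. By (4),
$$\tau(Q\otimes\alpha)-Q\otimes\alpha=\varepsilon\sum_a\big(e_{(x_a,a+1)}-e_{(y_a,a)}\big).$$
This vector is non-zero. Its marginal on $I$ is zero, and its marginal on $V(C)$ is $\varepsilon d$, which has zero marginal on each dataset of $C$. ■

For the rest of the proof, suppose that $N$ is not the maximum entropy rule. Let $\pi_p$ be the distribution of two bits $B,B'$ under which $B$ is fair and, independently of $B$, $B'=B$ with probability $p$. Addition of bits is modulo 2.

**Proposition 17.** *There is $p>1/2$ such that $\pi_p$ is free on every pair of binary variables outside some fixed finite set.*

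**Proof:** Choose $C$ and $Q\in N(C)$ with $Q\ne P^\dagger_C$, and take $\alpha$ and $\tau$ from Lemma 16. Add a fair bit, and put
$$Q'=Q\otimes\alpha\otimes u_2,\qquad\tau'(s,j)=(\tau(s),1-j).$$
Then $\tau'$ is an involution without fixed points. Also, $\tau'Q'$ differs from $Q'$ and fits $C+\alpha+u_2$. Put $P'=(Q'+\tau'Q')/2$. By Lemma 10, $Q'\in N(C+\alpha+u_2)$, so $Q'\succeq P'$. Moreover, $Q'$ and $P'$ have the same one-variable marginals, because they fit a common collection.

Describe each state by a pair $(k,c)$. Here $k$ is its $\tau'$-orbit, and $c\in\{0,1\}$ is its position in that orbit, with $c=0$ given to a member of greatest $Q'$-probability. The orbit $k$ has the same distribution under $Q'$ and $P'$. Under $P'$, the bit $c$ is fair and independent of $k$. Under $Q'$, we have $c=0$ with some probability $p>1/2$, since $\tau'Q'\ne Q'$.

Add another independent fair bit $e$ to both functions. This is a blind step, so the preference persists. Now recode by
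$$\sigma:(k,c,e)\mapsto(K,B,B')=(k,\ e,\ c+e),$$
where $K,B,B'$ are any variables of the right arities that have not yet been used. The image of $P'\otimes u_2$ is a product of one-variable distributions, and the image of $Q'\otimes u_2$ has the same one-variable marginals. By Corollary 15, the latter image is free. So is its marginal on $\{B,B'\}$, which is $\pi_p$. ■

### 5.2 Amplification

**Lemma 18.** *If $Q_1$ and $Q_2$ are free and have disjoint sets of variables, then $Q_1\otimes Q_2$ is free.*

**Proof:** Write $C_i=C_{Q_i}$. By Lemma 10, the product of $Q_1$ with the one-variable marginals of $Q_2$ lies in $N(C_1+C_2)$. It fits the dataset $Q_1$, so Confirmation gives
$$N(C_1+C_2+Q_1)\subseteq N(C_1+C_2).$$
On the other hand, Lemma 10 applied to $Q_2\in N(C_2)$ gives $Q_1\otimes Q_2\in N(C_2+Q_1)$. This function fits $C_1$, so by (2) it lies in $N(C_1+C_2+Q_1)$. ■

**Proposition 19.** *Let $n\ge2$ and $r\ge1$, and let $U_1,\dots,U_n$ be variables with $2^r$ values each. The distribution $\Delta$ under which they are all equal, and uniform, is free.*

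**Proof:** Identify their values with $\{0,1\}^r$, and put $l=(n-1)r$. For $k>l$, take $k$ copies of $\pi_p$ on fresh pairs $(B_i,B_i')$. Their product $Q$ is free, by Proposition 17 and Lemma 18. Hence $Q\succeq P$, where $P$ is uniform.

Describe a state by $e=(B_i)_{i\le k}$ and $c=(B_i+B_i')_{i\le k}$. Under $Q$, the string $e$ is uniform and independent of $c$. The digits of $c$ are independent, and each is 0 with probability $p$.

Fix $p'$ with $1/2<p'<p$, and let $G_k$ be the set of strings with at least $p'k$ zeros. By the law of large numbers, $Q(c\in G_k)\to1$ and $|G_k|/2^k\to0$. So for large $k$ there is a bijection
$$c\mapsto(d_2,\dots,d_n,g),\qquad d_j\in\{0,1\}^r,\quad g\in\{0,1\}^{k-l},$$
such that $d_2=\dots=d_n=0$ whenever $c\in G_k$.

Split $e$ into blocks $e_1,e_2,e_3$ of lengths $r$, $k-l$ and $l-r$. Recode the state as
$$U_1=e_1,\qquad U_j=e_1+d_j\ \ (j\ge2),\qquad W=(e_2,e_3),\qquad W'=g+e_2,$$
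where $W$ and $W'$ are two fresh variables. This is a bijection, so it maps $P$ to the uniform distribution. Under $Q$, each new variable is uniform. By Corollary 15, the image of $Q$ is free, and hence so is its marginal on $U_1,\dots,U_n$.

These marginals all lie in $N(C_\Delta)$, and they tend to $\Delta$ as $k\to\infty$. Since $N(C_\Delta)$ is closed, it contains $\Delta$. ■

### 5.3 Completion of the Proof

**Proof of Theorem 4:** By Proposition 7, it remains to show that our rule $N$, which is not the maximum entropy rule, is vacuous.

We first show that every $Q$ is free. Let its variables be $V=\{A_1,\dots,A_n\}$. We may assume that $n\ge2$.

Divide $[0,1)$ into intervals whose lengths are the probabilities of the states. Let $v(\xi)$ be the state whose interval contains a uniform random point $\xi$, so that $v(\xi)$ has distribution $Q$. Take fresh variables $U_1,\dots,U_n$ with $2^r$ values. Let $D_j$ be the dataset on $\{U_j,A_j\}$ given by the distribution of $(\lfloor2^r\xi\rfloor,\,v(\xi)_j)$.

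Start from $\Delta\in N(C_\Delta)$, and add each $A_j$ by the kernel $D_j(\cdot\mid U_j)$. By Lemma 10, the result belongs to
$$N(C_\Delta+D_1+\dots+D_n)=N(D_1+\dots+D_n).$$
The equality follows from (2), since anything that fits the $D_j$ fits $C_\Delta$. In the collection on the right, each $U_j$ is measured only once. By Appendix, the marginal $Q^{(r)}$ of the result on $V$ therefore belongs to $N(C_Q)$.

The function $v$ is constant on all but at most $\#V$ of the $2^r$ dyadic intervals. So $Q^{(r)}$ is within $\#V/2^r$ of $Q$ in total variation. By closedness, $Q$ is free.

Now let $C$ be any consistent collection and let $Q\in\mathbb E(C)$. Since $Q\in N(C_Q)$ fits $C$, (2) gives $Q\in N(C_Q+C)$. Every member of $N(C)$ fits $C_Q$, so (2) also gives $N(C+C_Q)=N(C)$. Hence $Q\in N(C)$. ■

### 5.4 The Assumptions Are Needed

**Example 20.**

(a) Minimising $\sum_vP(v)^2$ satisfies Confirmation. Given two separately measured bits, each equal to 1 with probability $1/4$, it gives probability 0 to both being 1. Maximum entropy gives $1/16$. So Appendix cannot be dropped.

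(b) Fix $0<c<\infty$ and select $\{P\in\mathbb E(C):H(P)\ge H(P^\dagger_C)-c\}$. By (1) and its case of equality, this rule satisfies Appendix. It is neither of the two rules. So Confirmation cannot be dropped.

(c) Select the relative interior of $\mathbb E(C)$. Taking relative interiors commutes with linear maps, and with intersection by affine sets that meet the relative interior (Rockafellar, 1970, Theorem 6.6 and Corollary 6.5.1). Both principles therefore hold. So closedness cannot be dropped.

## 6. Inconsistent Datasets

When datasets conflict, their sizes matter. In this section a dataset is a *table*: a non-negative, real-valued function $n$ on the states of a finite set of variables, not identically zero. Marginals of tables are obtained by summing.

An *extended rule* assigns a single probability function $N(C)$ on $V(C)$ to every finite collection $C$ of tables, consistent or not. Consider five principles.

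1. *Calibration.* If the normalised tables are consistent, then $N(C)$ fits them. If $A$ is measured only by a table $n$ on $S\cup\{A\}$, then $P=N(C)$ accepts that table's conditional frequencies: $P(s,a)\,n(s)=P(s)\,n(s,a)$.
2. *Appendix.* As in Definition 3.
3. *Agreement.* If $V(C')\subseteq V(C)$ and $N(C')=N(C)_{V(C')}$, then $N(C+C')=N(C)$.
4. *Pooling.* Replacing two tables on the same variables by their sum does not change $N$.
5. *Continuity.* For each fixed list of variable sets, $N$ is continuous on strictly positive tables.

Agreement says that two bodies of data which separately lead to the same beliefs also lead to them jointly. Given Calibration, Confirmation is the case in which $C'$ is a single table.

For tables $n_1,\dots,n_h$ on variable sets $V_1,\dots,V_h$, the log-likelihood is
$$\ell_C(P)=\sum_{i=1}^h\sum_sn_i(s)\log P_{V_i}(s).$$
Let $\mathbb M(C)$ be the set of its maximisers, which is compact and convex. Let $N^*(C)$ be the member of $\mathbb M(C)$ with maximum entropy.

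**Theorem 21.** *$N^*$ satisfies the five principles. Every extended rule that satisfies them coincides with $N^*$ on all consistent collections, and on all collections of strictly positive tables.*

The proof is in Appendix A. None of the principles mentions likelihood or a model of sampling.

## 7. Continuous Variables

Now admit real-valued as well as finite-valued variables, and let a dataset be any Borel probability measure on finitely many of them. Definitions 2 and 3 still make sense for single-valued rules.

**Theorem 22.** *On this domain, no single-valued rule satisfies Appendix and Confirmation.*

The proof is in Appendix B. Its idea is that an infinite sequence of coin tosses can give up one toss and still have the same distribution. Entropy can therefore be created without any dataset registering the change.

The proof uses two continuous variables that coincide with positive probability. So the theorem does not exclude rules on smaller domains, such as those with suitable densities. It shows that a single-valued theory of continuous data integration must restrict its domain or abandon one of the principles.

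## 8. Concluding Remarks

For consistent datasets on finite-valued variables, Appendix and Confirmation leave a choice between just two closed-valued rules. Anyone who accepts the principles, and wishes to exclude any fitting distribution at all, must adopt $P^\dagger$. The conditional independences of $P^\dagger$, its indifference to labels and its log-linear form then follow as consequences.

Like the classical characterisations, the theorem requires a rule to be defined on a whole domain. The proof uses artificial datasets, with large arities and possibly irrational probabilities.

Four questions remain open: (i) whether the dichotomy survives if only rational frequencies are admitted; (ii) whether approximate forms of the principles force approximate maximum entropy; (iii) how to treat inconsistent tables with empty cells, where Theorem 21 makes no uniqueness claim; and (iv) which domains of continuous data support a single-valued rule.

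## Appendix A. Proof of Theorem 21

**Proof:** *First part: $N^*$ satisfies the principles.*

By strict concavity of the logarithm, all members of $\mathbb M(C)$ give the same positive probability to any cell with a positive count. If $C$ is consistent, Gibbs' inequality shows that $\mathbb M(C)$ consists exactly of the fitting functions.

Pooling leaves $\ell_C$ unchanged. In the situation of Agreement, $N^*(C)$ maximises both $\ell_C$ and $\ell_{C'}$. Hence $N^*(C)\in\mathbb M(C+C')\subseteq\mathbb M(C)$, and Agreement follows.

Suppose that $A$ is measured only by $n$, on $S\cup\{A\}$. Write $P^-$ for the marginal of $P$ without $A$. Whenever $\ell_{C-A}(P^-)$ is finite,
$$\ell_C(P)=\ell_{C-A}(P^-)+\sum_{s,a}n(s,a)\log P(a\mid s).$$
Thus $P\in\mathbb M(C)$ if and only if $P^-\in\mathbb M(C-A)$ and $P(a\mid s)=n(s,a)/n(s)$ wherever $n(s)>0$. This completes Calibration.

For given $P^-$, entropy is greatest when $A$ depends on the other variables only through $S$, and is uniform where $n(s)=0$. In that case $H(P)-H(P^-)$ is determined by the numbers $P^-(s)$ with $n(s)>0$. These are constant on $\mathbb M(C-A)$, which gives Appendix.

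For Continuity, let strictly positive tables converge to a strictly positive limit $C$. By upper semicontinuity of the log-likelihood, every limit point of maximisers lies in $\mathbb M(C)$. So the fitted marginals converge.

We now use Hoffman's (1952) bound: for a fixed coefficient matrix, the distance from a point to the solution set of a feasible linear system is at most a constant times its violation of that system. It shows that $N^*(C)$ is a limit of functions having the successive fitted marginals. Hence every limit point of the outputs lies in $\mathbb M(C)$ and has entropy at least $H(N^*(C))$. It must therefore equal $N^*(C)$.

*Second part: uniqueness.* Let $N$ satisfy the five principles.

**Step 1: consistent collections.** On consistent tables with total count 1, $N$ satisfies the hypotheses of Corollary 5. So it is the maximum entropy rule there.

If $C$ is any consistent collection and $C^1$ is its normalisation, Calibration and Agreement give $N(C)=N(C+C^1)=N(C^1)$. Thus $N(C)=N^*(C)$.

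**Step 2: two nested tables.** Let $n$ be a table on $S$, and let $m$ be a table on $V\supseteq S$ with $m_S$ strictly positive. Let $P$ be the output of $N$ for these two tables.

By Appendix, Pooling and Calibration, $P_S$ is proportional to $n+m_S$. Now restore the variables of $V\setminus S$ one at a time, applying Appendix and the second clause of Calibration. This gives $P(v)=P(v_S)\,m(v)/m_S(v_S)$.

**Step 3: likelihood on the support.** Let $C=(n_1,\dots,n_h)$ be strictly positive, with total count $W$. Suppose that $Q=N(C)$ has strictly positive marginals on all the $V_i$. We show that $Q$ maximises $\ell_C$ among the functions supported in $\operatorname{supp}Q$.

For $t>0$, let $P_t$ maximise $\ell_C(P)+t\sum_vQ(v)\log P(v)$ among such functions. It is positive on $\operatorname{supp}Q$. Comparing it with $Q$, and using $\ell_C\le0$, gives
$$t\,\mathrm{KL}(Q\,\|\,P_t)\le-\ell_C(Q).$$
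So $P_t\to Q$ as $t\to\infty$. The Lagrange conditions are
$$t\frac{Q(v)}{P_t(v)}+\sum_i\frac{n_i(v_{V_i})}{P_t(v_{V_i})}=t+W\qquad(v\in\operatorname{supp}Q).\tag{5}$$

Define
$$m_i(v)=P_t(v)\left[\frac{t+W}{h}-\frac{n_i(v_{V_i})}{P_t(v_{V_i})}\right].$$
For large $t$ every bracket is positive, so each $m_i$ is a table. By (5), $\sum_im_i=tQ$.

The table $n_i+(m_i)_{V_i}$ is proportional to $(P_t)_{V_i}$, and $m_i$ has the same conditional probabilities given $V_i$ as $P_t$ has. By Step 2, the pair of tables $n_i,m_i$ has output $P_t$.

Agreement and Pooling now show that $C$, together with the table $tQ$, has output $P_t$. But by Calibration and Agreement its output is $Q$. Hence $P_t=Q$, and (5) becomes
$$\sum_i\frac{n_i(v_{V_i})}{Q(v_{V_i})}=W\qquad(v\in\operatorname{supp}Q).$$
For any $P$ supported in $\operatorname{supp}Q$, the inequality $\log z\le z-1$ now gives $\ell_C(P)-\ell_C(Q)\le W-W=0$.

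**Step 4: a continuity argument.** Let $C$ be strictly positive, and put $P=N^*(C)$. Let $w_i$ be the total count of $n_i$. For $\lambda\in[0,1]$, let $C_\lambda$ consist of the strictly positive tables
$$(1-\lambda)\,w_iP_{V_i}+\lambda n_i.$$
The function $P$ maximises both $\ell_{C_0}$ and $\ell_{C_1}$, and hence every $\ell_{C_\lambda}$. So each $\mathbb M(C_\lambda)$ consists exactly of the functions that fit $C_0$. By Step 1, $N(C_0)=P$.

The set $\Lambda=\{\lambda:N(C_\lambda)=P\}$ contains 0, and it is closed by Continuity. We show that it is also open.

For $\lambda$ close enough to a point of $\Lambda$, the function $Q=N(C_\lambda)$ satisfies $\operatorname{supp}Q\supseteq\operatorname{supp}P$. By Step 3, $\ell_{C_\lambda}(Q)\ge\ell_{C_\lambda}(P)$, so $Q$ fits $C_0$. By Calibration and Agreement, adding $k-1$ copies of $C_0$ to $C_\lambda$ leaves the output equal to $Q$.

After pooling, this enlarged collection is the same as $k$ pooled copies of $C_{\lambda/k}$. By Agreement and Pooling, it follows that $N(C_{\lambda/k})=Q$ for every $k\ge1$. Letting $k\to\infty$ gives $Q=N(C_0)=P$.

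Thus $\Lambda=[0,1]$, and $N(C)=P$. ■

## Appendix B. Proof of Theorem 22

**Proof:** Suppose that $N$ is such a rule, and identify $N(C)$ with its unique member. The proof of Lemma 9 still applies. It shows that $Q\succeq P$ and $P\succeq Q$ together imply $Q=P$.

**Step 1: Lemma 10 holds for Borel kernels.** Let $Q=N(C)$ and $V=V(C)$. Let $U$ and $U'$ be new variables with $m$ values each.

For a permutation $\rho$, add a dataset on $S\cup\{U,U'\}$ in which $(S,U)$ has distribution $Q_S\otimes u_m$ and $U'=\rho(U)$. The output satisfies $U'=\rho(U)$ almost surely.

Deleting $U$ leaves a collection that does not depend on $\rho$, and so does deleting $U'$. By Appendix, the probability that the latter collection assigns to $\Gamma\times\{u\}$ equals the probability that the former assigns to $\Gamma\times\{\rho(u)\}$, for every Borel set $\Gamma$ of states of $V$. As $\rho$ is arbitrary, this probability does not depend on $u$. The marginal on $V$ is $Q$, by Appendix and Confirmation. Hence
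$$N(C+Q_S\otimes u_m)=Q\otimes u_m.\tag{6}$$

Let $\kappa$ be a kernel from $S$ to $B$, and let $\Theta$ be a Borel set of states of $B$. Construct a dataset $D$ on $S\cup\{U\}\cup B$ as follows. Draw $S$ from $Q_S$, and independently draw $\xi$ uniformly from $[0,1)$. Put $U=\lfloor m\xi\rfloor$. Draw $B$ from $\kappa(\cdot\mid S)$, conditioned on $\Theta$ if $\xi<\kappa(\Theta\mid S)$, and on its complement otherwise.

The marginals of $D$ include $Q_S\otimes u_m$ and $Q_S\kappa$. The events $B\in\Theta$ and $U<m\kappa(\Theta\mid S)$ differ with probability at most $1/m$. Applying Appendix to $N(C+D)$, and using (6), we obtain
$$\left|N(C+Q_S\kappa)(\Gamma\times\Theta)-\int_\Gamma\kappa(\Theta\mid v_S)\,dQ(v)\right|\le\frac2m.$$
Letting $m\to\infty$ gives $N(C+Q_S\kappa)=Q\kappa$. As in Lemma 12, it follows that blind extensions preserve $\succeq$.

**Step 2: two routes to one pair.** Let $A$ and $B$ be bits. Let $P_0$ give the states $(A,B)=(0,0),(1,0),(0,1),(1,1)$ the probabilities $\frac18,\frac18,\frac28,\frac48$. Let $Q_0$ be the product of its two marginals. Then $Q_0\ne P_0$, and $Q_0\succeq P_0$ by Step 1.

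Since $\{0,1\}^{\mathbb N}$ is Borel isomorphic to $\mathbb R$, we may use variables whose values are infinite binary sequences. Extend $(Q_0,P_0)$ as follows.

1. Add two sequences $L_1,L_2$, each consisting of independent fair bits. They are equal if $A=0$, and independent if $A=1$.
2. For $i=1,2$, add a bit $G_i$ and a sequence $L_i'$. If $B=1$, then $G_i$ is the first digit of $L_i$, and $L_i'$ is the remainder. If $B=0$, then $G_i=0$ and $L_i'=L_i$.

The first step uses $S=\{A\}$. The second uses $S=\{B,L_i\}$, whose distribution depends only on the marginal of $B$. So the resulting pair $(Q_2,P_2)$ is a blind extension of $(Q_0,P_0)$.

Let $(Q_1,P_1)$ be its pair of marginals on $\{A,B,G_1,G_2\}$. Then $(Q_2,P_2)$ is also a blind extension of $(Q_1,P_1)$. Indeed, given these four bits, $L_1'$ and $L_2'$ are fair sequences that are equal if $A=0$ and independent if $A=1$. So they can be added using $S=\{A\}$. Each $L_i$ is then a function of $\{B,G_i,L_i'\}$, whose distribution depends only on the marginal of $B$.

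**Step 3: the opposite preference.** The function $P_1$ is uniform on a set $\Sigma$ of eight of the sixteen states: two with $B=0$, two with $(A,B)=(0,1)$, and four with $(A,B)=(1,1)$. The function $Q_1$ is also supported in $\Sigma$, and it has the same one-variable marginals as $P_1$.

Label the sixteen states by $(j,c)\in\{0,1\}\times\mathbb Z_8$, with $j=0$ exactly on $\Sigma$. Add an independent uniform variable $e\in\mathbb Z_8$, and recode into three fresh variables by
$$\sigma(j,c,e)=(j,\ e,\ c+e).$$
The image of $P_1\otimes u_8$ is a product of one-variable distributions. The image of $Q_1\otimes u_8$ has the same one-variable marginals. Hence $\sigma(P_1\otimes u_8)\succeq\sigma(Q_1\otimes u_8)$.

Lemma 13 supplies a pair $(Q_3,P_3)$ that is a blind extension both of these images and of $(Q_1\otimes u_8,P_1\otimes u_8)$. It is therefore a blind extension of $(Q_1,P_1)$, and $P_3\succeq Q_3$.

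**Step 4: the contradiction.** Both $(Q_2,P_2)$ and $(Q_3,P_3)$ are blind extensions of $(Q_1,P_1)$, and they add disjoint sets of variables. Perform both sequences of steps. The order does not matter, and each step remains blind.

The result $(Q_4,P_4)$ is a blind extension of $(Q_2,P_2)$, and hence of $(Q_0,P_0)$. So $Q_4\succeq P_4$. It is also a blind extension of $(Q_3,P_3)$, so $P_4\succeq Q_4$. Hence $Q_4=P_4$. But their marginals on $\{A,B\}$ are $Q_0\ne P_0$. ■
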